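\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Att}{\operatorname{Att}}

\title{One Random Features Representation is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under optimal sampling, all random features representations of a kernel have the same average absolute error on identically distributed inputs. Attention needs small relative error, and there the equivalence fails on as few as two points. This leaves open whether every new set of tokens calls for a new representation.

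We show that one representation serves them all. On any compact set of tokens, in any dimension, an explicit sampling policy lets the original Performer features match any $k$-dimensional feature map using $O(k^2)$ samples. With $k^{2+o(1)}$ samples they match any method that answers attention queries from $k$ bits of memory. The exponent two is the best possible. When the tokens fill an ellipsoid, as they do for a layer-normalized head, we also determine the optimal number of features over all methods up to a logarithmic factor, and give a representation that attains it.
\end{abstract}

\section{Introduction}

Random features \cite{rr} write a kernel as an expectation $K(x,y)=\E_{\omega\sim\Omega}[\phi(x,\omega)\phi(y,\omega)]$, and then replace the expectation with a finite average. We call $(\phi,\Omega)$ a \emph{representation} of $K$. Our kernel will be the softmax kernel $K(x,y)=e^{x\cdot y}$. Its best known representation is given by the \emph{positive features} of the Performer \cite{favor},
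\begin{equation*}
\phi_+(x,\omega)=e^{\omega\cdot x-|x|^2/2},\qquad \Omega=\mathcal{N}(0,I).
\end{equation*}

There are many alternatives. One can change $\phi$ \cite{hybrid,chefs,sharp}, couple the samples \cite{simplex}, or give up on unbiasedness and learn the features \cite{hedgehog}. The following definition covers all of these. Throughout, $S\subset\R^d$ is a nonempty compact set that contains the queries and keys.

\begin{defn}
A \emph{$k$-feature approximation} on $S$ is a function $\hat K(x,y)=f(x)\cdot g(y)$, where $f,g:S\to\R^k$ are random maps with any joint distribution. It has \emph{relative error} $\epsilon$ if
\begin{equation*}
\E\left[\left(\hat K(x,y)/K(x,y)-1\right)^2\right]\le\epsilon^2\qquad\text{for all }x,y\in S.
\end{equation*}
We write $k(S)$ for the smallest $k$ at which relative error $1/2$ is possible.
\end{defn}

To see why the error should be relative, consider attention over a \emph{context}, a finite list of keys $y_j\in S$ with values $v_j\in[-1,1]$. Substituting $\hat K$ for $K$ gives
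\begin{equation}\label{attention}
\Att(x)=\frac{\sum_jK(x,y_j)v_j}{\sum_jK(x,y_j)}\approx\frac{f(x)\cdot\sum_jg(y_j)v_j}{f(x)\cdot\sum_jg(y_j)}.
\end{equation}
The sums on the right are computed once and shared by all queries. But because of the denominator, a tiny kernel value matters a great deal whenever its competitors are tiny too.

\citet{sernau} proposed that the search for better representations should be replaced by a search for better sampling policies. They proved that when both inputs have the same distribution, every optimally sampled representation has the same average absolute error. For relative error this is false, and we will see that one representation can be arbitrarily worse than another.

We show that their proposal is nonetheless correct up to a square, provided the representation we keep is $\phi_+$. For every $S$ there is an explicit mixture of Gaussians from which $81k(S)^2/\epsilon^2$ samples give relative error $\epsilon$ (Corollary \ref{universal}). Nearly the same bound holds against any bounded-memory method for attention, whether or not it uses features (Theorem \ref{memory}). The square cannot be improved (Theorem \ref{square}). On ellipsoids we then close the remaining gap, computing $k(S)$ up to a logarithmic factor (Theorem \ref{ellipsoid}). None of our constants depend on the dimension, the norms of the tokens, or their number.

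Sampling policies for $\phi_+$ have been studied before. \citet{lara} observed that the ideal policy is a mixture of Gaussians centered at sums of queries and keys, and approximated it with landmarks. \citet{dark} computed the policy of \cite{sernau} for Gaussian data. On the side of lower bounds, \citet{otsuka} found the minimax absolute error of unbiased features on a ball, leaving normalized attention open. \citet{sui} bound the rank of attention through the dimension and radii of the tokens, and its memory cost has been studied under bounds on their norms \cite{haris,coresets,streaming}. Those bounds are matched by specially chosen token sets. To our knowledge, ours is the first comparison between a fixed representation and all other methods that holds on every set.

\section{Importance sampling and diversity}

Suppose we draw $\omega$ from a \emph{policy} $\Psi$ with the same support as $\Omega$, and correct by the ratio of densities. The resulting estimate, divided by its target, is
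\begin{equation*}
R_{xy}(\omega)=\frac{p_\Omega(\omega)}{p_\Psi(\omega)}\,\frac{\phi(x,\omega)\phi(y,\omega)}{K(x,y)}.
\end{equation*}
This has mean one, so the cost of a representation is captured by its second moment.

\begin{defn}
The \emph{relative second moment} of a representation on $S$ is
\begin{equation*}
\V_\phi(S)=\inf_\Psi\sup_{x,y\in S}\ \E_{\omega\sim\Psi}\left[R_{xy}(\omega)^2\right].
\end{equation*}
\end{defn}

If a policy has second moments at most $V$, then $m$ independent samples have relative error $\sqrt{(V-1)/m}$. Relative error is unchanged if we replace $K$ with its normalization
\begin{equation*}
G(x,y)=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}}=e^{-|x-y|^2/2}.
\end{equation*}
For inputs drawn independently from $\mu$, the result of \cite{sernau} says that every representation of $G$ has optimal average variance $1-\E[G(x,y)^2]$. The average second moment is therefore at least one, while the average squared target is $\E[G(x,y)^2]$. The worst ratio between the two is a known invariant of $S$ \cite{diversity}.

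\begin{defn}
The \emph{maximum diversity} of $S$ for the kernel $G^\alpha$ is
\begin{equation*}
D_\alpha(S)=\max_\mu\left(\iint G(x,y)^\alpha\,d\mu(x)\,d\mu(y)\right)^{-1},
\end{equation*}
where $\mu$ ranges over probability measures on $S$. We abbreviate $D=D_2$.
\end{defn}

The maximum exists by weak compactness. It can be read as the effective number of distinguishable points in $S$. We have just seen that
\begin{equation}\label{floor}
\V_\phi(S)\ge D(S)\qquad\text{for every representation }\phi.
\end{equation}
We will use two standard facts about diversity.

\begin{lem}\label{facts}
Let $\mu$ attain $D_\alpha(S)$. Then $\int G(x,a)^\alpha d\mu(a)\ge1/D_\alpha(S)$ for every $x\in S$. Moreover, for every $n$ there are $x_1,\dots,x_n\in S$, possibly with repeats, such that $\sum_{i\ne j}G(x_i,x_j)^\alpha\le n(n-1)/D_\alpha(S)$.
\end{lem}
\begin{proof}
For the first claim, evaluate the double integral at $(1-t)\mu+t\delta_x$. Its derivative at $t=0$ is $2\int G(x,a)^\alpha d\mu(a)-2/D_\alpha(S)$, and cannot be negative. The second claim holds on average when the points are drawn independently from $\mu$.
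\end{proof}

The bound \eqref{floor} is about independent unbiased samples, but bias, coupling and learning can only improve it by a constant. This follows from the familiar comparison of trace and rank \cite{alon}, a version of which is also used in \cite{otsuka}.

\begin{lem}\label{rank}
For every $S$ we have $k(S)\ge D(S)/9$.
\end{lem}
\begin{proof}
Take a $k$-feature approximation with relative error $1/2$, and $n$ points from Lemma \ref{facts} with $\alpha=2$. The matrix $A_{ij}=G(x_i,x_j)\hat K(x_i,x_j)/K(x_i,x_j)$ has rank at most $k$, so $(\operatorname{tr}A)^2\le k\|A\|_F^2$. Its entries satisfy $\E A_{ii}\ge\frac12$ and $\E A_{ij}^2\le\frac94G(x_i,x_j)^2$. Hence
\begin{equation*}
\frac{n^2}{4}\le\frac{9k}{4}\left(n+\frac{n(n-1)}{D(S)}\right),
\end{equation*}
and we let $n\to\infty$.
\end{proof}

A representation can be very far from this floor. Take $S=\{x,-x\}$, for which $D(S)\le2$. Fourier features estimate $G(x,-x)=e^{-2|x|^2}$ by $\cos(2\omega\cdot x)$. Reweighting does not change the mean absolute value of an estimate, which here is at least $1/2$. So under every policy the relative second moment is at least $e^{4|x|^2}/4$.

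Positive features also need care. Write $\gamma_c$ for the density of $\mathcal{N}(c,I)$. Completing the square shows that for $\phi_+$,
\begin{equation}\label{ratio}
R_{xy}(\omega)=\gamma_{x+y}(\omega)/p_\Psi(\omega).
\end{equation}
For the uniform distribution on $\{x,-x\}$, the policy of \cite{sernau} is $(\gamma_{2x}+\gamma_{-2x})/2$. When $x$ is large it almost never visits the origin, which is where the pair $(x,-x)$ needs its samples. We need a different policy.

\section{Universal sampling}

By \eqref{ratio}, a good policy has to cover $\gamma_{x+y}$ for every query $x$ and key $y$ at once. Ours picks two nearby queries and two nearby keys, and adds their midpoints.

\begin{defn}
Fix $\alpha>1$ and compactly supported probability measures $\mu_1,\mu_2$ on $\R^d$. For $i=1,2$ let
\begin{equation*}
U_i(x)=\int G(x,a)^\alpha\,d\mu_i(a),\qquad \En_i=\int U_i\,d\mu_i,
\end{equation*}
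and draw a pair $(a_i,b_i)$ from the distribution $G(a,b)^\alpha d\mu_i(a)d\mu_i(b)/\En_i$. The \emph{midpoint policy} of order $\alpha$ is the distribution of
\begin{equation*}
\omega=\frac{a_1+b_1}{2}+\frac{a_2+b_2}{2}+N,
\end{equation*}
where $N\sim\mathcal{N}(0,I)$ and the two pairs are independent of $N$ and of each other.
\end{defn}

Its analysis rests on Borell's reverse hypercontractivity theorem \cite{borell}. For a positive function $h$ on $\R^d$, let $\|h\|_p=(\E h(N)^p)^{1/p}$ and $P_th(u)=\E h(tu+\sqrt{1-t^2}N)$. The theorem states that for nonzero exponents $q<p<1$, which may be negative,
\begin{equation}\label{borell}
\|P_th\|_q\ge\|h\|_p\qquad\text{whenever}\qquad0\le t\le\sqrt{\frac{1-p}{1-q}}.
\end{equation}
We apply it to a shifted Gaussian at the price of shrinking the shift, a device used for coding converses by \citet{liu}.

\begin{thm}\label{policy}
Sample $\phi_+$ with the midpoint policy $\Psi$ of order $\alpha$. Then for all $x,y\in\R^d$,
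\begin{equation*}
\E_{\omega\sim\Psi}\left[R_{xy}(\omega)^\alpha\right]\le\left(\frac{\En_1}{U_1(x)^2}\cdot\frac{\En_2}{U_2(y)^2}\right)^{\alpha-1}.
\end{equation*}
\end{thm}
\begin{proof}
For positive densities write $I(p,q)=\int p^\alpha q^{1-\alpha}$. By \eqref{ratio}, the left side is $I(\gamma_{x+y},p_\Psi)$. We start with a single pair $(a,b)$, and drop the subscripts.

The first step is to find a density that overlaps well with a Gaussian centered at $c=2\sqrt\alpha\,x$. Define
\begin{equation*}
r(z)=\frac1\En\left(\int\sqrt{\gamma_{2\sqrt\alpha\,a}(z)}\,d\mu(a)\right)^2.
\end{equation*}
Expanding the square with the identity $\sqrt{\gamma_u\gamma_v}=e^{-|u-v|^2/8}\gamma_{(u+v)/2}$ shows that $r$ is the density of $Z=\sqrt\alpha\,(a+b)+N$. The same identity gives
\begin{equation*}
\int\sqrt{r\gamma_c}=\frac{1}{\sqrt\En}\int e^{-\alpha|x-a|^2/2}\,d\mu(a)=\frac{U(x)}{\sqrt\En}.
\end{equation*}
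In other words, the function $h(u)=r(c+u)/\gamma_0(u)$ has $\|h\|_{1/2}=U(x)^2/\En$.

Overlap does not prevent $r$ from being much smaller than $\gamma_c$ in places, so the second step is to smooth it. Let $t=1/\sqrt{2\alpha}$, let $N'$ be an independent standard normal, and let $s$ be the density of $tZ+\sqrt{1-t^2}N'$. This is also the density of $(a+b)/\sqrt2+N$. Now $Z-c$ has density $h\gamma_0$, and $P_t$ is self-adjoint with respect to $\gamma_0$. It follows that $t(Z-c)+\sqrt{1-t^2}N'$ has density $(P_th)\gamma_0$. Since $tc=\sqrt2\,x$, this says
\begin{equation*}
s(\sqrt2\,x+u)=P_th(u)\,\gamma_0(u).
\end{equation*}
Our $t$ is exactly the largest one allowed in \eqref{borell} for $p=1/2$ and $q=1-\alpha$. Because $1-\alpha$ is negative, we obtain
\begin{equation}\label{onepair}
I\left(\gamma_{\sqrt2x},s\right)=\|P_th\|_{1-\alpha}^{1-\alpha}\le\|h\|_{1/2}^{1-\alpha}=\left(\frac{\En}{U(x)^2}\right)^{\alpha-1}.
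\end{equation}

Finally we combine the two pairs, with densities $s_1$ and $s_2$. The map $(z_1,z_2)\mapsto(z_1+z_2)/\sqrt2$ sends $\gamma_{\sqrt2x}\otimes\gamma_{\sqrt2y}$ to $\gamma_{x+y}$, and sends $s_1\otimes s_2$ to $p_\Psi$. Applying a map to two distributions replaces their likelihood ratio with a conditional expectation, so by Jensen's inequality it cannot increase $I$. Thus
\begin{equation*}
I(\gamma_{x+y},p_\Psi)\le I\left(\gamma_{\sqrt2x},s_1\right)I\left(\gamma_{\sqrt2y},s_2\right),
\end{equation*}
and \eqref{onepair} finishes the proof.
\end{proof}

So far this is a statement about $\phi_+$ alone. But its right side is built from the same integrals as the diversity, and diversity constrains every other method.

\section{Positive features are always within a square of the best}

We can now compare $\phi_+$ with all of its competitors at once.

\begin{corr}\label{universal}
For every $S$ and every representation $\phi$,
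\begin{equation*}
\V_{\phi_+}(S)\le D(S)^2\le\V_\phi(S)^2.
\end{equation*}
Moreover, positive features have relative error $\epsilon$ with any $m\ge81k(S)^2/\epsilon^2$ independent samples from a midpoint policy.
\end{corr}

To see this, take $\alpha=2$ and let $\mu_1=\mu_2$ attain $D(S)$. Then $\En=1/D(S)$, and Lemma \ref{facts} gives $U\ge1/D(S)$ on $S$. Theorem \ref{policy} bounds every second moment by $D(S)^2$, and the rest is \eqref{floor} and Lemma \ref{rank}. If queries and keys come from different sets $S_1$ and $S_2$, the same argument gives the upper bound $D(S_1)D(S_2)$. It is only the comparison with other methods that needs a common set.

For finite $S$, a nearly as good policy can be found in one pass. Keep a list $A$ of landmarks, and append a token $x$ whenever $\sum_{a\in A}G(x,a)^2<1$. Let $\mu$ be uniform on the final list, which has $n$ entries. Then $U\ge1/n$ on $S$. Each landmark passed the test against its predecessors, so $\sum_{a,b\in A}G(a,b)^2\le3n$ and $\En\le3/n$. Since $\En\ge1/D(S)$, we have $n\le3D(S)$, and Theorem \ref{policy} bounds the second moments by $9n^2\le81D(S)^2$. The policy is a mixture of at most $n^4$ Gaussians, so we can both sample it and evaluate its density.

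The corollary also reaches beyond softmax. If a kernel on a finite set has positive values, and all of its positive powers are positive semidefinite, then by Schoenberg's theorem \cite{schoenberg} its normalization equals $G(F(x),F(y))$ for some Euclidean embedding $F$. Positive features of $F(x)$ are then within a square of the best for that kernel. The Laplace and rational quadratic kernels are examples.

One might object that attention does not require us to approximate the kernel at all. We could compress the context in some entirely different way.

\begin{defn}
A randomized scheme has \emph{attention error} $\epsilon$ on $S$ if for every context and every query $x\in S$, its answer differs from $\Att(x)$ by at most $\epsilon$ in expected absolute value. It has \emph{size} $k\ge1$ if either
\begin{enumerate}
\item it stores $k$ bits about the context, and answers using only those bits, the query, and its random seed, or
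\item it answers with $f(x)\cdot\sum_jg_jv_j$, where $f:S\to\R^k$ and $g_j\in\R^k$ may depend on the seed and on all the keys, but not on the values.
\end{enumerate}
\end{defn}

The first case includes finite-precision recurrent networks and compressed key-value caches. The second includes \eqref{attention} at infinite precision, with the denominator absorbed into $f$.

\begin{thm}\label{memory}
Suppose some scheme of size $k$ has attention error $1/8$ on $S$, and let $\epsilon,\eta\in(0,1]$. Then there is a midpoint policy, depending only on $S$ and $\eta$, under which \eqref{attention} with
\begin{equation*}
m\ge(1280k)^{2+4\eta}\,(6/\epsilon)^{2/\eta}
\end{equation*}
independent positive features has attention error $\epsilon$ on $S$. For fixed $\epsilon$, optimizing $\eta$ gives $m=k^2e^{O(\sqrt{\log k})}$.
\end{thm}
\begin{proof}
We first show that $M=D_1(S)$ is at most $1280k$. As in \cite{haris,coresets}, we do so by using attention to retrieve random bits. Let $n=\lceil M/32\rceil$. Lemma \ref{facts} gives points with $\sum_{i\ne j}G(x_i,x_j)\le n/32$. Put $C=\max_je^{|x_j|^2/2}$, and form a context with $n_j=\lceil Ce^{-|x_j|^2/2}\rceil$ copies of the key $x_j$, all carrying the value $v_j$. The $v_j$ are independent uniform signs.

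Since $n_je^{|x_j|^2/2}$ lies in $[C,2C]$, the query $x_i$ gives block $j$ at most $2G(x_i,x_j)$ times the weight it gives block $i$. Therefore
\begin{equation*}
\sum_i|\Att(x_i)-v_i|\le4\sum_{i\ne j}G(x_i,x_j)\le n/8,
\end{equation*}
and the scheme's answers $o_i$ satisfy $\E\sum_i|o_i-v_i|\le n/4$. Let $s_i=1$ if $o_i>0$, and $s_i=-1$ otherwise. If $s_i\ne v_i$ then $|o_i-v_i|\ge1$, so $\E[s\cdot v]\ge n/2$.

Suppose $n>40k$, and fix the seed. In the first case $s$ takes at most $2^k$ values as $v$ varies. In the second case $o$ lies in a fixed subspace of dimension at most $k$, so the possible vectors $s$ form a class of VC dimension at most $k$. By the Sauer-Shelah lemma there are at most $(en/k)^k$ of them, a bound that covers both cases. The expected maximum of $s\cdot v$ over a fixed set of $B$ sign vectors is at most $\sqrt{2n\log B}$. Hence $1/8\le(k/n)\log(en/k)$, which is false for $n>40k$. We conclude that $M\le32n\le1280k$.

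Now let $\alpha=1+\eta$, and let $\mu_1=\mu_2$ attain $D_1(S)$. Since $G^\alpha\le G$ we have $\En\le1/M$. Lemma \ref{facts} and Jensen's inequality give $U\ge M^{-\alpha}$ on $S$. For $x,y\in S$, Theorem \ref{policy} shows that $R=R_{xy}$ satisfies
\begin{equation*}
\tau:=m^{-\eta}\E R^{1+\eta}\le\left(M^{2+4\eta}/m\right)^\eta\le(\epsilon/6)^2.
\end{equation*}
Split $R$ into $R\one_{R\le m}$ and $R\one_{R>m}$. The average of $m$ copies of the first part has variance at most $\tau$, and the second part is nonnegative with mean at most $\tau$. The sample average $\bar R_{xy}=\hat K(x,y)/K(x,y)$ therefore obeys
\begin{equation*}
\E|\bar R_{xy}-1|\le\sqrt\tau+2\tau\le\epsilon/2.
\end{equation*}

It remains to normalize. Let $w_j$ be the true attention weights of a query $x$. The approximate weights are the normalization of the positive vector $(w_j\bar R_{xy_j})_j$. This vector is at $\ell_1$ distance $\Delta=\sum_jw_j|\bar R_{xy_j}-1|$ from $w$, and normalizing moves it by at most another $\Delta$. The output is thus off by at most $2\Delta$, and $\E[2\Delta]\le\epsilon$.
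\end{proof}

The square comes from having two pairs, one for the query and one for the key. On a convex set one pair is enough.

\begin{corr}
If $S$ is convex, then for a suitable policy, any $m\ge(9k(S))^{1+2\eta}(6/\epsilon)^{2/\eta}$ independent positive features have attention error $\epsilon$.
\end{corr}

Here $(x+y)/\sqrt2$ lies in $\sqrt2S$, and $D_1(\sqrt2S)=D(S)\le9k(S)$. Let $\mu$ attain $D_1(\sqrt2S)$, and use the density $s$ from \eqref{onepair} as the policy. Applying \eqref{onepair} at the point $(x+y)/\sqrt2$ gives $\E R_{xy}^{1+\eta}\le D(S)^{(1+2\eta)\eta}$, and we finish as before. Note that this corollary compares two different guarantees. The competitor approximates the kernel, while $\phi_+$ is only asked to approximate attention.

\section{The square cannot be removed}

No better policy can lower the exponent in Corollary \ref{universal} or Theorem \ref{memory}. This remains so if the samples and their weights are coupled or learned. Nor can any other method improve on $D(S)^2$ for all sets.

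\begin{thm}\label{square}
Let $n\ge2$.
\begin{enumerate}
\item There is a set of $n$ points in $\R$ with the following property. Let $\hat K(x,y)=\sum_{l=1}^mc_l\phi_+(x,\omega_l)\phi_+(y,\omega_l)$, where the $\omega_l$ and $c_l>0$ have any joint distribution that does not depend on the context. If $\hat K$ has attention error $1/8$, then $m\ge n(n+1)/8$.
\item There is a finite set with $D(S)\le3n$ and $k(S)\ge n^2/18$.
\end{enumerate}
\end{thm}
\begin{proof}
For the first claim, let $x_i=2^iL$ for $1\le i\le n$, where $L>0$ and $e^{L^2}$ is an integer larger than $(81n^2)^2$. Every $K(x_i,x_j)$ is an integer. The $n(n+1)/2$ sums $x_i+x_j$ with $i\le j$ are distinct, and at least $L$ apart. We may write $\hat K(x_i,x_j)/K(x_i,x_j)=H(x_i+x_j)$, where
\begin{equation*}
H(z)=\sum_{l=1}^mc_le^{\omega_l^2/2}e^{-(z-\omega_l)^2/2}.
\end{equation*}

Consider a context with $K(x_i,x_1)$ copies of $x_j$ carrying the value $1$, and $K(x_i,x_j)$ copies of $x_1$ carrying the value $-1$. Then $\Att(x_i)=0$, while the estimate is
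\begin{equation*}
\frac{H(x_i+x_j)-H(x_i+x_1)}{H(x_i+x_j)+H(x_i+x_1)}.
\end{equation*}
By Markov's inequality, these two values of $H$ are within a factor of $3$ with probability at least $3/4$. The same holds for $H(x_1+x_i)$ and $H_0=H(2x_1)$. So each sum $z$ has $H_0/9\le H(z)\le9H_0$ with probability at least $1/2$. Fix an outcome in which the set $T$ of such sums has at least $n(n+1)/4$ elements.

Suppose $2m<|T|$. For each $l$, mark the nearest element of $T$ on either side of $\omega_l$. Some $z\in T$ is unmarked. For every $l$ there is then another element $z'$ of $T$ between $\omega_l$ and $z$, and $(z-\omega_l)^2\ge(z'-\omega_l)^2+L^2$. The $l$th term of $H(z)$ is therefore at most $9H_0e^{-L^2/2}$. Summing gives $e^{L^2/2}\le81m\le81n^2$, a contradiction.

For the second claim, let $e_1,\dots,e_n,e_1',\dots,e_n'$ be orthonormal and let $L=4\log n$. Take $S$ to consist of the points
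\begin{equation*}
x_{ij}=Le_i+\tfrac14e_j',\qquad y_{ij}=\tfrac14e_i+Le_j'.
\end{equation*}
They fall into $2n$ clusters of squared diameter $1/8$. Two independent draws from any $\mu$ share a cluster with probability at least $1/(2n)$, so $D(S)\le2ne^{1/8}\le3n$.

On the other hand, the $n^2\times n^2$ matrix with entries $e^{-L/2}K(x_{ij},y_{i'j'})$ has ones on its diagonal, and entries at most $1/n$ elsewhere. Its squared Frobenius norm is at most $2n^2$. The trace argument of Lemma \ref{rank}, applied to $e^{-L/2}\hat K(x_{ij},y_{i'j'})$, gives $n^4/4\le\frac94k(S)\cdot2n^2$.
\end{proof}

Any $n$ points admit an exact $n$-feature approximation, so the first claim shows that the exponent in Theorem \ref{memory} is sharp. It does the same for Corollary \ref{universal}, since by the last step in the proof of Theorem \ref{memory}, a positive approximation with relative error $1/16$ has attention error $1/8$.

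Even the constant in $\V_{\phi_+}\le D^2$ is sharp. Let $S$ be the ball of radius $r$ about the origin. Jensen's inequality gives $D(S)\le e^{2r^2}$. Averaging over the pairs $x=y=re_i$ and applying Cauchy-Schwarz to \eqref{ratio},
\begin{equation*}
\V_{\phi_+}(S)\ge\left(\int\sqrt{\frac1d\sum_i\gamma_{2re_i}^2}\right)^2=\left(\E\sqrt{\frac1d\sum_ie^{4rN_i-4r^2}}\right)^2.
\end{equation*}
By the law of large numbers and Fatou's lemma, this is at least $e^{4r^2}-o(1)$ as $d\to\infty$.

\section{On ellipsoids, diversity is the right answer}

We now know that $k(S)$ lies between constant multiples of $D(S)$ and $D(S)^2$. For the sets that arise from layer normalization we can say where.

A normalized head has logits $u^\top Wv$ with $|u|,|v|\le1$. Let $\sigma_1,\dots,\sigma_d$ be the nonzero singular values of $W$. Express $u$ and $v$ in the left and right singular bases, and multiply the $i$th coordinate of each by $\sqrt{\sigma_i}$. The logit becomes $x\cdot y$, and even though the query and key projections differ, $x$ and $y$ range over the same ellipsoid
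\begin{equation*}
S_\sigma=\Big\{x\in\R^d:\sum_ix_i^2/\sigma_i\le1\Big\}.
\end{equation*}

\begin{defn}
Let $\lambda>0$ and $\rho_i=\max(0,1-\lambda/\sigma_i)$ be determined by $\sum_i\rho_i/(1+\rho_i)=2\lambda$, and put
\begin{equation*}
\Lambda=e^{2\lambda}\prod_i\left(1-\rho_i^2\right)^{-1/2}.
\end{equation*}
Split each token into $x_i'=\sqrt{(1+\rho_i)/2}\,x_i$ and $x_i''=\sqrt{(1-\rho_i)/2}\,x_i$. The \emph{split representation} is
\begin{equation*}
\phi_\sigma(x;\omega,\xi,\theta)=\phi_+(x',\omega)\cdot\sqrt2\,e^{|x''|^2/2}\cos(\xi\cdot x''+\theta),
\end{equation*}
where $\omega$ and $\xi$ are standard normal, $\theta$ is uniform on $[0,2\pi]$, and all three are independent.
\end{defn}

There is exactly one such $\lambda$, because the left side of its equation falls continuously from $d/2$ to $0$. The second factor of $\phi_\sigma$ is the Fourier representation of $K(x'',y'')$. Since $x\cdot y=x'\cdot y'+x''\cdot y''$, the product is a representation of $K$. When every $\rho_i$ is zero it is a real form of Bargmann's reproducing formula \cite{bargmann}. Positive and Fourier estimates have also been combined by taking weighted sums \cite{hybrid}.

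\begin{thm}\label{ellipsoid}
For every $\sigma_1,\dots,\sigma_d>0$,
\begin{equation*}
\frac{\Lambda}{60(1+\log\Lambda)}\le D(S_\sigma)\le\V_{\phi_\sigma}(S_\sigma)\le\frac32\Lambda.
\end{equation*}
\end{thm}
\begin{proof}
The middle inequality is \eqref{floor}. For the other two, let $Y(x)=\sum_i(1-\rho_i)x_i^2$. Since $1-\rho_i\le\lambda/\sigma_i$, we have $Y\le\lambda$ on $S_\sigma$.

We begin with the upper bound. Sample the $\omega_i$ independently from $\mathcal{N}(0,1/(1-\rho_i))$, and leave $\xi$ and $\theta$ alone. By \eqref{ratio} and a Gaussian integral, the positive factor has relative second moment
\begin{equation*}
\prod_i\left(1-\rho_i^2\right)^{-1/2}\exp\left(\frac{1-\rho_i}{1+\rho_i}(x_i'+y_i')^2\right)=e^{Y(x+y)/2}\prod_i\left(1-\rho_i^2\right)^{-1/2}.
\end{equation*}
For any $a$ and $b$ we have $\E_\theta[4\cos^2(a+\theta)\cos^2(b+\theta)]=\cos^2(a-b)+\frac12$. The Fourier factor therefore has relative second moment at most $\frac32e^{|x''-y''|^2}=\frac32e^{Y(x-y)/2}$. The two factors are independent, and $Y(x+y)/2+Y(x-y)/2=Y(x)+Y(y)\le2\lambda$. Multiplying gives $\frac32\Lambda$.

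For the lower bound we need a diverse measure on $S_\sigma$. Start with the product measure
\begin{equation*}
\nu=\bigotimes_i\ (1-\rho_i)^{-1/2}\,\mathcal{N}\left(0,\frac{\rho_i}{2(1-\rho_i)}\right),
\end{equation*}
where a variance of zero means a point mass. Gaussian integrals give
\begin{equation*}
\int G(a,b)^2d\nu(b)=e^{-Y(a)},\qquad C:=\int e^{-Y}d\nu=\prod_i\left(1-\rho_i^2\right)^{-1/2}.
\end{equation*}
Draw $(a,b)$ from the probability measure $G(a,b)^2d\nu(a)d\nu(b)/C$. Both marginals are $e^{-Y}\nu/C$, a centered Gaussian with variances $\rho_i/(2(1-\rho_i^2))$. So $Y=Y(a)$ is distributed as
\begin{equation*}
\sum_iw_iN_i^2,\qquad w_i=\frac{\rho_i}{2(1+\rho_i)}\le\frac14,\qquad\sum_iw_i=\lambda.
\end{equation*}

On the support of $\nu$ we have $Y(a)=\lambda\sum_ia_i^2/\sigma_i$. If $F=e^Y\one_{Y\le\lambda}$, the measure $F\nu$ is therefore supported in $S_\sigma$. Its mass is $C\E[Fe^Y]=C\E F^2$. The double integral of $G^2$ against it is $C\E[F(a)F(b)]$, which is at most $C\E F^2$ by Cauchy-Schwarz. Normalizing,
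\begin{equation*}
D(S_\sigma)\ge C\E F^2=\Lambda J,\qquad\text{where}\qquad J=\E\left[e^{-2(\lambda-Y)}\one_{Y\le\lambda}\right].
\end{equation*}

It remains to bound $J$. Weighting a $\chi^2_1$ variable by its own value gives a $\chi^2_3$ variable, which amounts to adding $2\zeta$ for an independent standard exponential $\zeta$. Thus $\E[Y\one_{Y>\lambda}]=\sum_iw_i\Pr(Y+2w_i\zeta>\lambda)$. Subtracting $\lambda\Pr(Y>\lambda)$ and using $w_i\le1/4$,
\begin{equation*}
\E(Y-\lambda)_+=\sum_{i:\,w_i>0}w_i\E\left[e^{-(\lambda-Y)/(2w_i)}\one_{Y\le\lambda}\right]\le\lambda J.
\end{equation*}
Since $Y$ has mean $\lambda$, the left side equals $\E(\lambda-Y)_+$. The inequality $e^{-2t}\ge1-2t$ now gives $J\ge\Pr(Y\le\lambda)-2\lambda J$.

Finally let $X=\lambda-Y$. Its variance is $2\sum_iw_i^2$ and its fourth cumulant is $48\sum_iw_i^4$, so $\E X^4\le15(\E X^2)^2$. By H\"older's inequality, $(\E|X|)^2\ge\E X^2/15$. By Cauchy-Schwarz, $(\E|X|)^2=4(\E X_+)^2\le4\Pr(X\ge0)\E X^2$. Hence $\Pr(Y\le\lambda)\ge1/60$, and
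\begin{equation*}
J\ge\frac{1}{60(1+2\lambda)}\ge\frac1{60(1+\log\Lambda)}.\qedhere
\end{equation*}
\end{proof}

This determines the number of features a head needs from its singular values alone.

\begin{corr}
For every $\sigma_1,\dots,\sigma_d>0$,
\begin{equation*}
\frac{\Lambda}{540(1+\log\Lambda)}\le k(S_\sigma)\le6\Lambda.
\end{equation*}
\end{corr}

The lower bound follows from Lemma \ref{rank}, and the upper bound from averaging $\lfloor6\Lambda\rfloor$ independent split features. As an example, a head with $64$ singular values equal to $8$ has $\rho_i=\sqrt5-2$ and $\Lambda\approx e^{14.06}$. Positive features with the usual normal samples have second moment $e^{32}$ on the same head. We do not know whether $k(S)=D(S)^{1+o(1)}$ holds for all convex sets.

Together these results say how much a choice of representation is worth. On an arbitrary set of tokens, nothing can do better than roughly the square root of what well sampled positive features need. On a normalized head with unrestricted inputs, no further design, coupling or learning of features can improve on the split representation by more than a logarithmic factor at constant relative error.

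\end{document}
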